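# On Valve Travel in Capacity-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the transients of $n$ stable first-order agents which compete for a limited resource through an unknown, saturated, nonlinear interconnection. Agner and Rantzer showed that decentralized anti-windup PI control reaches an optimal equilibrium, given a constant disturbance, a monotonicity assumption on the interconnection and a local tuning rule. We ask how far the actuators travel on the way. Under the same assumptions, the length of every trajectory in a weighted $l_1$-norm is at most a constant times its initial distance to the equilibrium. The constant depends only on $n$, and the interconnection need only be continuous. A bound on the integrated absolute error follows. We also determine the order of the constant. For every admissible tuning, the worst case is at least $2^n-1$. It is $O(2^n)$ when the ratio of the longest integral time to the shortest time constant is bounded, and at most $2^{n+1}-3$ when each integral time equals the time constant of its agent.

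## 1 Introduction

In this paper we consider networks where many locally controlled agents draw on one limited supply. District heating is the standard example. A consumer who opens a valve takes flow from the others, whose controllers respond by moving their own valves. For such networks, decentralized proportional-integral (PI) control with anti-windup globally stabilizes an equilibrium which minimizes a weighted sum of tracking errors. This was shown for M-matrix interconnections in [2] and for nonlinear ones by Agner and Rantzer [1], who name transient behavior as a direction for future work.

Two customary measures of a PI transient are the integrated absolute error and the total variation of the input [3]. The latter measures actuator wear. Stability does not imply that either is finite. Nor can they be estimated from an exponential rate, since the assumptions of [1] allow the interconnection to be arbitrarily flat or steep. The controller is designed without a model of the interconnection, so it is natural to ask whether these quantities can also be bounded without one.

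Earlier work on related dynamics follows three lines. Order-preserving flow systems are nonexpansive in the $l_1$-norm [4], and their convergence has been studied in compartmental analysis [5] and weak contraction theory [6, 7]. These results do not bound path length uniformly over the vector field. Uniform length bounds are known for steepest descent curves [8] and self-contracted curves [9, 10, 11]. A self-contracted curve approaches each of its future points monotonically, which our trajectories need not do. Finally, bounds on total movement are known for averaging dynamics with reciprocal interactions [12, 13]. No reciprocity is assumed here.

We make three contributions for the decentralized controller of [1]. Firstly, we bound its travel and integrated error independently of the interconnection. This follows from a length bound for all continuous monotone compartmental systems with an equilibrium, which is sharp within a factor of two. Secondly, we show that the closed-loop bound has order $2^n$ when the spread of the time scales is bounded. Thirdly, we construct interconnections where every additional agent doubles the travel.

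Several tools are adapted from elsewhere. Charging length to the shrinking extent of the remaining curve is the idea of the mean-width argument in [8, 9]. Sums of sorted states are used in [12, 13], and comparison with a family of stationary states is used for conservation laws in [14]. One estimate uses the doubling of variables in [15].

Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples, Section 5 contains the main proofs, and Section 6 concludes.

### 1.1 Notation

Throughout, $\|\cdot\|$ is the $l_1$-norm, $e_i$ is the $i$th unit vector and $\mathbf 1$ is the vector of ones. Inequalities, the positive part $[\cdot]_+$ and $\mathrm{sign}(\cdot)$ act element-wise, with $\mathrm{sign}(0)=0$. Given limits $\underline l<\overline l$, the map $\mathrm{sat}$ clips each element to the box $\mathcal S=[\underline l,\overline l]$, and $\mathrm{dz}(u)=u-\mathrm{sat}(u)$.

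## 2 Problem Formulation

### 2.1 Plant Description

We use the plant of [1]. Agent $i=1,\dots,n$ obeys
$$\dot x_i=-a_ix_i+b_i(\mathrm{sat}(u))+w_i, \tag{1}$$
where $a_i>0$ and the disturbance $w$ is constant. We refer to $\mathrm{sat}(u)$ as the valve positions.

**Assumption 1.** The map $b:\mathcal S\to\mathbb R^n$ is continuous, and there is a vector $\eta>0$ such that for all distinct $v\ge v'$ in $\mathcal S$,

(i) $b_i(v)<b_i(v')$ whenever $v_i=v_i'$, and

(ii) $\eta^\top b(v)>\eta^\top b(v')$.

Thus an agent loses supply when others open their valves, while the weighted total supply grows.

### 2.2 Problem Description

A valve which moves monotonically travels exactly the distance between its initial and final positions. Competition can force it to reverse many times. We ask for the largest possible ratio between distance traveled and net displacement, over all initial states, all $w$ and all $b$ satisfying Assumption 1.

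## 3 Considered Controller and Main Results

Each agent uses the controller
$$\dot z_i=x_i+k_i^{\rm A}\,\mathrm{dz}_i(u),\qquad u_i=-k_i^{\rm P}x_i-k_i^{\rm I}z_i, \tag{2}$$
with positive gains. Let $c_i=k_i^{\rm I}/k_i^{\rm P}$ be the inverse integral time, and let $d_i=a_i-c_i$.

**Assumption 2.** For every $i$, $d_i\ge0$ and $k_i^{\rm P}k_i^{\rm A}<1$.

The rule in [1] requires $d_i>0$. We also admit $d_i=0$, the common choice where the integral time equals the time constant.

Under Assumptions 1 and 2 with all $d_i>0$, Theorems 1 and 2 of [1] give a unique, globally asymptotically stable equilibrium $(x^0,z^0)$, with input $u^0$. It minimizes $\sum_i\eta_ia_i|x_i|$ over all equilibria of (1). The equilibrium equations reduce to $x_i^0=-k_i^{\rm A}\mathrm{dz}_i(u^0)$ and $G(u^0)=0$, where
$$G_i(u)=\eta_i\big(b_i(\mathrm{sat}(u))+w_i+a_ik_i^{\rm A}\mathrm{dz}_i(u)\big).$$
These do not involve $k^{\rm I}$, so existence, uniqueness and optimality persist when some $d_i=0$.

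We measure distance with the weights of the Lyapunov function in [1]. The *initial distance*, the *travel* and the *integrated absolute error* are
$$V=\sum_i\Big(\frac{\eta_i}{k_i^{\rm P}}|u_i(0)-u_i^0|+\eta_id_i|z_i(0)-z_i^0|\Big),$$
$$L=\int_0^\infty\sum_i\Big(\frac{\eta_i}{k_i^{\rm P}}|\dot u_i|+\eta_id_i|\dot z_i|\Big)dt,\qquad E=\int_0^\infty\sum_i\eta_ia_i|x_i-x_i^0|\,dt.$$
The weighted total variation of the valve positions is at most $L$. The accumulated excess of the cost $\sum_i\eta_ia_i|x_i|$ over its optimal equilibrium value is at most $E$.

### 3.1 Bounds on the Travel

**Theorem 1 (Finite travel).** *Let Assumptions 1 and 2 hold, and let $m=n+\#\{i:d_i>0\}\le 2n$. Every trajectory of (1)–(2) converges to the equilibrium and satisfies*
$$L\le(2^{m+1}-3)\,V,\qquad E\le 2L+\sum_i\eta_i|x_i(0)-x_i^0|.$$

This theorem is proved in Section 5.2. The constant is $2^{n+1}-3$ when all $d_i=0$, but of order $4^n$ under the strict tuning rule. The next theorem, also proved in Section 5.2, restores the base 2. Let
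$$\kappa=\frac{\max_i a_i}{\min_i c_i}\ge1$$
be the ratio of the longest integral time to the shortest time constant.

**Theorem 2 (Order of the travel).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, every trajectory of (1)–(2) satisfies*
$$L\le C\,(2^n+n^2\log\kappa)\,V.$$

### 3.2 Worst-Case Interconnections

No admissible tuning avoids the exponential. By a *step response* we mean a trajectory which starts at the equilibrium belonging to another constant disturbance.

**Theorem 3 (Exponential travel).** *Fix $n$, $a$, $\eta$, the saturation limits, gains satisfying Assumption 2, and $\varepsilon>0$. There is a piecewise affine $b$ satisfying Assumption 1 with this $\eta$, and a step response with $V>0$ which never saturates, such that*
$$L\ge(2^n-1-\varepsilon)V,\qquad E\ge(2^n-1-\varepsilon)V.$$

The proof is in Section 5.3. Hence the worst-case ratio $L/V$ is $\Theta(2^n)$ for bounded $\kappa$.

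### 3.3 The Underlying Length Bound

Call a continuous field $F:\mathbb R^m\to\mathbb R^m$ *compartmental* if $F_i$ is nondecreasing in $y_j$ for all $j\ne i$, and $\mathbf 1^\top F$ is nonincreasing in every variable.

**Theorem 4 (Length of compartmental trajectories).** *Let $F$ be compartmental with $F(0)=0$, and put $K_m=2^{m+1}-3$. Every absolutely continuous $y:[0,T]\to\mathbb R^m$ satisfies*
$$\int_0^T\|\dot y\|\,dt\le K_m\|y(0)\|+(K_m+1)\int_0^T\|\dot y-F(y)\|\,dt.$$
*Even for exact solutions, $K_m$ cannot be replaced by a number below $2^m-1$.*

The proof, in Section 5.2, assigns a fixed budget to each nonempty set of coordinates and charges all motion to these budgets.

## 4 Motivating Examples

### 4.1 A Step in Outdoor Temperature

In the district heating model of [1], a change in outdoor temperature is a step from some $w'$ to $w$. Put $\omega_i=\eta_ia_i/k_i^{\rm I}$. As verified after the proof of Theorem 1, the step response has
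$$V\le\sum_i\omega_i(\overline l_i-\underline l_i)+\frac{\sum_i\eta_i|w_i-w_i'|}{\min_i k_i^{\rm I}k_i^{\rm A}}. \tag{3}$$
Whenever Assumptions 1 and 2 hold, valve travel is therefore bounded in terms of the valve strokes, the local parameters and the size of the step. No pipe or pump data enter.

### 4.2 Three Agents

The mechanism of Theorem 3 is visible for $n=3$. Consider scaled valve deviations which start at $(0,0,N+1)$. First valve 3 closes while valve 2 opens, leading to $(0,N,1)$. The deviation of agent 2 is then passed to agent 1 in unit batches, with agent 3 as a shuttle:
$$(0,N,1)\to(1,N,0)\to(1,N-1,1)\to\dots\to(N,0,1).$$
Finally all deviations decay to zero. The length is $7N+1$, so its ratio to the initial distance tends to $7=2^3-1$. Section 5.3 shows that a fixed interconnection can make the closed loop follow such moves arbitrarily closely. It also shows that a further agent can act as a shuttle for all existing moves.

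## 5 Main Proofs

We first state two properties of compartmental fields. We then prove the upper bounds, followed by the lower bound.

### 5.1 Additional Nonlinearity Properties

Both lemmas below are proved in the Appendix. The first is a standard comparison principle, cf. [4].

**Lemma 1.** *Let $F$ be compartmental. For all $y,y'\in\mathbb R^m$,*
$$\sum_{i:\,y_i>y_i'}\big(F_i(y)-F_i(y')\big)\le0,\qquad \mathrm{sign}(y-y')^\top\big(F(y)-F(y')\big)\le0. \tag{4}$$
*For absolutely continuous curves with residuals $r=\dot y-F(y)$ and $r'=\dot y'-F(y')$, almost everywhere*
$$\tfrac{d}{dt}\|[y-y']_+\|\le\|[r-r']_+\|,\qquad \tfrac d{dt}\|y-y'\|\le\|r-r'\|. \tag{5}$$
*In particular, $\dot y=F(y)$ defines an order-preserving, nonexpansive flow for $t\ge0$, and the speed $\sigma(t)=\|\dot y(t)\|$ of a solution is nonincreasing.*

For a curve $y$, define its oscillation on a window as
$$W[s,t]=\sum_i\Big(\max_{[s,t]}y_i-\min_{[s,t]}y_i\Big).$$
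The second lemma says that a solution cannot keep a high speed by oscillating within a small box. It is needed only for Theorem 2.

**Lemma 2.** *For every solution of a compartmental system in $\mathbb R^m$, all $t\ge0$ and all $\tau>0$,*
$$\tau\,\sigma(t+48m\tau)\le3\,W[t,t+\tau].$$

### 5.2 Upper Bound Proofs

**Proof of Theorem 4.** We prove the inequality here, and the last sentence in Section 5.3. Replacing $F(y)$ by $F(y)-\varepsilon y$ changes the residual integral by at most $\varepsilon\int_0^T\|y\|dt$. Since we can let $\varepsilon\to0$ at the end, we may assume that $F(y)+\varepsilon y$ is compartmental for some $\varepsilon>0$.

*Step 1: A reference curve.* By (4),
$$\varepsilon\|[y-y']_+\|\le\|[F(y')-F(y)]_+\|. \tag{6}$$
Hence $\|F(y)-F(y')\|\ge\varepsilon\|y-y'\|$, so $F$ is injective with closed range. The range is open by invariance of domain. Thus $F$ is a homeomorphism of $\mathbb R^m$, and we can define
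$$p(\lambda)=F^{-1}(-\lambda\mathbf 1),\qquad\lambda\ge0.$$
This curve is continuous, starts at $0$, and is nondecreasing by (6).

Each $p_i$ is strictly increasing. Indeed, if $\lambda<\lambda'$ and $p_i(\lambda)=p_i(\lambda')$, then $-\lambda=F_i(p(\lambda))\le F_i(p(\lambda'))=-\lambda'$, which is false. Each $p_i$ is also unbounded, because $-\lambda\ge F_i(p_i(\lambda)e_i)$. Every coordinate with $y_i>0$ therefore has a well-defined *level* $p_i^{-1}(y_i)$.

*Step 2: A budget for each set.* Let $R(t)=\int_0^t\|[\dot y-F(y)]_+\|$. Since $F(p(\lambda))\le0$, (5) shows that
$$t\mapsto\|[y(t)-p(\lambda)]_+\|-R(t)\quad\text{is nonincreasing for every }\lambda\ge0. \tag{7}$$
For a nonempty $U\subseteq\{1,\dots,m\}$, put $g_U=\sum_{i\in U}y_i-R$. Let $\mathcal T_U$ be the compact set of times at which some $\lambda\ge0$ satisfies $y_i\ge p_i(\lambda)$ for $i\in U$ and $y_i\le p_i(\lambda)$ for $i\notin U$. For $t\in\mathcal T_U$ with such a $\lambda$, and any $t'\ge t$,
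$$\begin{aligned}
g_U(t')-\sum_{i\in U}p_i(\lambda)&\le\|[y(t')-p(\lambda)]_+\|-R(t')\\
&\le\|[y(t)-p(\lambda)]_+\|-R(t)=g_U(t)-\sum_{i\in U}p_i(\lambda).
\end{aligned}$$
The terms involving the reference curve cancel. Thus on $\mathcal T_U$, the function $g_U$ equals its future maximum $M_U(t)=\max_{[t,T]}g_U$.

The function $M_U$ is absolutely continuous and nonincreasing, so $\dot g_U=\dot M_U\le0$ almost everywhere on $\mathcal T_U$. On this set $-R(T)\le g_U\le\|[y(0)]_+\|$, where the upper bound is (7) with $\lambda=0$. Integrating $-\dot M_U$ between the first and last points of $\mathcal T_U$ gives
$$\int_{\mathcal T_U}|\dot g_U|\,dt\le\|[y(0)]_+\|+R(T). \tag{8}$$

*Step 3: Charging the motion.* At time $t$, list the positive coordinates as $i_1,\dots,i_k$ by nonincreasing level, breaking ties arbitrarily. Then $t\in\mathcal T_{U_j}$ for each $U_j=\{i_1,\dots,i_j\}$. Put $\phi_0=\dot R$ and $\phi_j=-\dot g_{U_j}$. For almost every $t$, these numbers are nonnegative and $\dot y_{i_j}=\phi_{j-1}-\phi_j$. Hence, if $k\geq1$,
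$$\sum_{i:\,y_i>0}|\dot y_i|\le\phi_0+2\phi_1+\dots+2\phi_{k-1}+\phi_k.$$
Each of the $2^m-2$ nonempty proper subsets has weight at most 2, and the full set has weight at most 1. By (8),
$$\int_0^T\sum_{i:\,y_i>0}|\dot y_i|\,dt\le K_m\|[y(0)]_+\|+(K_m+1)R(T).$$
Apply the same bound to $-y$ and the compartmental field $-F(-\,\cdot)$, and add. Since $\dot y_i=0$ almost everywhere on $\{y_i=0\}$, this proves the inequality. ∎

We now change coordinates in the closed loop. Let
$$\alpha_i=\frac{\eta_i}{k_i^{\rm P}}(u_i-u_i^0),\qquad\beta_i=-\eta_id_i(z_i-z_i^0),$$
and regard $G$ as a function of $\alpha$. Write $\Delta_i=\mathrm{dz}_i(u)-\mathrm{dz}_i(u^0)$ and
$$\psi_i(\alpha_i)=\frac{\eta_id_i}{k_i^{\rm I}}\big(u_i-u_i^0-k_i^{\rm P}k_i^{\rm A}\Delta_i\big).$$
By Assumption 2, $\psi_i$ is nondecreasing with slope at most $d_i/c_i$, and $\psi_i(0)=0$. Eliminating $x_i$ from (2), and using $\dot\alpha_i+\dot\beta_i=-\eta_i(\dot x_i+a_i\dot z_i)$, we obtain
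$$\dot\beta_i=c_i\big(\psi_i(\alpha_i)-\beta_i\big),\qquad\dot\alpha_i=-G_i(\alpha)-c_i\big(\psi_i(\alpha_i)-\beta_i\big). \tag{9}$$

When $d_i=0$, both $\beta_i$ and $\psi_i$ vanish, and we omit $\beta_i$ from the state. Then $y=(\alpha,\beta)\in\mathbb R^m$, $V=\|y(0)\|$ and $L=\int_0^\infty\sigma\,dt$. Also $\|G\|=\|\dot\alpha+\dot\beta\|\le\sigma$.

By Assumption 1, $G_i$ is nonincreasing in $\alpha_j$ for $j\ne i$, and $\mathbf 1^\top G$ is nondecreasing. Hence both $-G$ and the field in (9) are compartmental and vanish at the origin. In particular $\|y(t)\|\le V$.

**Proof of Theorem 1.** Theorem 4 applied to (9) gives the bound on $L$. A solution of finite length converges to a zero of the field, where $G=0$. Thus $u\to u^0$, and (1)–(2) give $x\to x^0$ and $z\to z^0$.

Let $\tilde b=b(\mathrm{sat}(u))-b(\mathrm{sat}(u^0))$, so that $G_i=\eta_i\tilde b_i+\eta_ia_ik_i^{\rm A}\Delta_i$. The field with components $-\eta_i\tilde b_i$ is compartmental in $\alpha$, so (4) yields
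$$\sum_i\eta_ia_ik_i^{\rm A}|\Delta_i|\le\mathrm{sign}(\alpha)^\top G\le\|G\|. \tag{10}$$
It follows that $\sum_i\eta_i|\tilde b_i|\le2\|G\|\le2\sigma$. By (1), almost everywhere
$$\tfrac d{dt}|x_i-x_i^0|\le-a_i|x_i-x_i^0|+|\tilde b_i|.$$
Multiplying by $\eta_i$, summing and integrating gives the bound on $E$. ∎

A step response starts with $\beta=\psi(\alpha)$ and $G_i=\eta_i(w_i-w_i')$. Hence $V\le\sum_i\omega_i|u_i(0)-u_i^0|\le\sum_i\omega_i(\overline l_i-\underline l_i+|\Delta_i|)$, and (10) gives (3).

For Theorem 2, we show that (9) is effectively $n$-dimensional at early and late times. Early on, $\beta$ has hardly moved. At late times, $\beta$ stays close to $\psi(\alpha)$.

Let $\overline a=\max_ia_i$, $\underline c=\min_ic_i$ and $S(\alpha)=\alpha+\psi(\alpha)$. The map $S$ is an increasing homeomorphism in each coordinate, so the *reduced system*
$$\dot q=-G(S^{-1}(q)) \tag{11}$$
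is compartmental in $\mathbb R^n$. Its solutions lift to curves $\hat y=(\hat\alpha,\psi(\hat\alpha))$, where $\hat\alpha=S^{-1}(q)$. The lift preserves distances, since each $\psi_i$ is nondecreasing. The following lemma is proved in the Appendix.

**Lemma 3.** *Let $0<\theta\le1$ and $\tau=1/(\underline c\,\theta^2)$. Let $y$ solve (9), and let $q$ solve (11) with $q(t_0)=S(\alpha(t_0))$. On $[t_0,t_0+\tau]$,*
$$\|S(\alpha)-q\|\le5\theta\tau\sigma(t_0),\qquad\|y-\hat y\|\le6\theta\tau\sigma(t_0).$$

**Proof of Theorem 2.** Take $\theta=2^{-n}/144$, $\tau=1/(\underline c\,\theta^2)$ and $T=(48m+1)\tau$. We split the time axis into three parts.

*Early times.* By (9), $\|\dot\beta\|\le\overline aV$, so $\beta$ has length at most $V$ on $[0,1/\overline a]$. Apply Theorem 4 in $\mathbb R^n$ to $\dot\alpha=-G(\alpha)-\dot\beta$. The length of $y$ on this interval is at most $(2K_n+2)V\le4\cdot2^nV$.

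*Intermediate times.* Every window has $W\le2mV$, so Lemma 2 gives $\sigma(t)\le288m^2V/t$. The length on $[1/\overline a,T]$ is at most $288m^2V\log(\overline aT)$.

*Late times.* Put $t_k=k\tau$. Since $\sigma$ is nonincreasing, $\sum_{k\ge1}\tau\sigma(t_k)\le L$. Let $q^k$ solve (11) on $[t_k,t_{k+1}]$ from $S(\alpha(t_k))$, and let $\ell_k$ be its length. By Lemma 3, the gaps between consecutive pieces sum to at most $5\theta L$. By (9),
$$\|q^1(t_1)\|\le V+\sigma(t_1)/\underline c\le V+\theta L.$$
Join finitely many consecutive pieces by straight segments, and apply Theorem 4 in $\mathbb R^n$. As the time spent on each segment tends to zero, its residual integral tends to the size of the gap. Therefore
$$\sum_{k\ge1}\ell_k\le2^{n+1}(V+6\theta L).$$
Lemma 3 also gives $W[t_k,t_{k+1}]\le\ell_k+12m\theta\tau\sigma(t_k)$. Using Lemma 2 and $m\le2n\le2^n$, we find
$$\int_T^\infty\sigma\,dt\le\sum_{k\ge1}\tau\sigma(t_k+48m\tau)\le6\cdot2^nV+72\cdot2^n\theta L=6\cdot2^nV+\frac L2.$$

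Theorem 1 gives $L<\infty$, so adding the three parts yields
$$L\le20\cdot2^nV+576\,m^2V\log\big((48m+1)\,144^2\,4^n\kappa\big).$$
The last term is $O(n^3+n^2\log\kappa)V$, which proves the theorem. ∎

### 5.3 Lower Bound Proofs

A *move* $i\to j$ of size $\delta>0$ is a straight segment with displacement $\delta(e_j-e_i)$. A *schedule* is a finite path of consecutive moves. It is *admissible* if, after a move $i\to j$ has ended at a point $\xi$, no later point $y$ of the path has both $y_i>\xi_i$ and $y_j<\xi_j$.

**Lemma 4.** *For all $n\ge1$ and $\varepsilon>0$, there is an admissible schedule in $\mathbb R^n$ which starts at $e_n$, keeps all coordinates at least $-\varepsilon$, and has total size at least $2^{n-1}-1-\varepsilon$.*

*Proof.* We use induction on $n$, maintaining two additional properties.

(a) Every move involves the last coordinate, called the hub. Its sign $s$ is $+1$ if the hub increases and $-1$ otherwise.

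(b) There is $\mu>0$ such that, if a move with sign $s$ and other coordinate $j$ ends at $\xi$, then every later point $y$ satisfies
$$s(y_j-\xi_j)>0\ \Longrightarrow\ s(y_n-\xi_n)\ge\mu.$$

Together these imply admissibility. For $n=1$, take the empty schedule.

Suppose that a schedule in $\mathbb R^n$ is given, with signs $s_k$ and sizes $\delta_k$ for $k=1,\dots,N$. In $\mathbb R^{n+1}$, the sum $Y=y_n+y_{n+1}$ will play the role of the old hub. Choose small $\theta>0$ and $0<\rho<\min(1,\theta\mu/2)$. Put $\rho_k=4^{-k}\rho$ and $g=y_{n+1}-\theta y_n$, so that
$$y_n=\frac{Y-g}{1+\theta},\qquad y_{n+1}=\frac{\theta Y+g}{1+\theta}. \tag{12}$$
The new schedule starts at $e_{n+1}$ and runs in phases.

- In phase $0$, move $n+1\to n$ until $g=\rho_0$. Set $s_0=1$.
- In phase $k\ge1$, carry out old move $k$ with coordinate $n+1$ in place of $n$. Whenever $s_kg\ge2\rho_k$, interrupt it and make a move between $n+1$ and $n$ until $s_kg=\rho_k$.

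Call the moves between $n+1$ and $n$ *internal*, and the others *external*. Between two interruptions of phase $k$, the old move advances by $\rho_k$, so the schedule is finite. It satisfies (a), and $|g|\le\rho$ after phase 0. The point $(y_1,\dots,y_{n-1},Y)$ traces the old schedule with pauses.

To check (b), first consider an external move in phase $k$, with other coordinate $j$ and end point $\xi$. During this phase $s_ky_j$ is nonincreasing and $s_kY$ is nondecreasing. A later point $y$ with $s_k(y_j-\xi_j)>0$ thus comes after the phase, and the old property (b) gives $s_k(Y(y)-Y(\xi))\ge\mu$. By (12),
$$s_k(y_{n+1}-\xi_{n+1})\ge\frac{\theta\mu-2\rho}{1+\theta}>0.$$

Next consider an internal move in phase $k\ge0$ ending at $\xi$. Its sign is $-s_k$, and $s_kg(\xi)=\rho_k$. Suppose that a later point has $s_k(y_n-\xi_n)<0$. Only internal moves change coordinate $n$, and they do so in the direction of the sign of their phase. Hence an internal move of a later phase with sign $-s_k$ has begun, and at that moment $s_kg<0$.

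From then on, $s_kg$ can increase in only two ways. An internal move raises it to a negative value. An external move of a phase $l>k$ raises it to at most $2\rho_l\le\rho_k/2$. Thus $s_kg(y)\le\rho_k/2$, and
$$s_k(\xi_{n+1}-y_{n+1})=\theta s_k(\xi_n-y_n)+s_k\big(g(\xi)-g(y)\big)\ge\rho_k/2.$$
This proves (b).

By (12), the lower bound on the coordinates worsens by at most $\rho$, and the total size is at least
$$\frac{1-\rho}{1+\theta}+\sum_{k=1}^N\Big(\delta_k+\frac{\delta_k-2\rho}{1+\theta}\Big).$$
This tends to $1+2\sum_k\delta_k$ as $\theta,\rho\to0$. Since $1+2(2^{n-1}-1)=2^n-1$, the induction is complete. ∎

**Proof of Theorem 3.** *Step 1: A field which follows the schedule.* Take a schedule from Lemma 4 with a small tolerance $\varepsilon'$, and translate it by $\varepsilon'\mathbf 1$ into the nonnegative orthant. Let its vertices be $\xi^0,\dots,\xi^N$ and its moves be $i_k\to j_k$. For small $\vartheta>0$, define
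$$f(y)=\sum_{k=1}^N\vartheta^{2k}\min\big([y_{i_k}-\xi^k_{i_k}]_+,\ [\xi^k_{j_k}-y_{j_k}]_+\big)\,(e_{j_k}-e_{i_k}).$$
Each term is a demand-and-supply flux, as in the cell transmission model [16]. The field is piecewise affine, Lipschitz and compartmental, with $\mathbf 1^\top f=0$ and $f(0)=0$.

On segment $k$, all terms with smaller index vanish by admissibility. Hence the curve $\xi^k+e^{-\vartheta^{2k}t}(\xi^{k-1}-\xi^k)$ has residual $O(\vartheta^{2k+2})$. Follow it for a time $\vartheta^{-2k-1}$, and apply (5) to each segment in turn. The solution $\gamma$ of $\dot\gamma=f(\gamma)$, $\gamma(0)=\xi^0$, then passes within $O(\vartheta)$ of all the vertices, in order.

A move of size $\delta$ has length $2\delta$. Moreover, $\|\gamma(t)\|\ge\mathbf 1^\top\gamma(0)=\|\gamma(0)\|=1+n\varepsilon'$. For sufficiently small $\varepsilon'$ and $\vartheta$, there is therefore a $T$ with
$$\int_0^T\|\dot\gamma\|\,dt+\|\gamma(T)\|\ge(2^n-1-\varepsilon/2)\|\gamma(0)\|. \tag{13}$$
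Scaling the schedule scales $\gamma$, so $\|\gamma(0)\|$ can be made as small as we wish.

*Step 2: An interconnection.* Let $u^0$ be the center of $\mathcal S$, $\Omega=\mathrm{diag}(\omega)$ and $B=(n+1)I-\mathbf 1\mathbf 1^\top$. Take $w=0$ and, for small $\nu>0$,
$$\mathrm{diag}(\eta)\,b(v)=-\nu f\big(\Omega(v-u^0)\big)+\nu^2B(v-u^0).$$
The off-diagonal entries of $B$ are negative and $\mathbf 1^\top B=\mathbf 1^\top$, so Assumption 1 holds. The equilibrium has input $u^0$ and $x^0=0$.

Start from $x(0)=0$ and $u(0)=u^0+\Omega^{-1}\gamma(0)$. This is the equilibrium for the disturbance $-b(u(0))$, and $V=\|\gamma(0)\|$. Since $\|y(t)\|\le V$, the input never saturates if $V$ is small enough.

In the unsaturated region $\psi_i(\alpha_i)=d_i\alpha_i/c_i$. Consider the curve
$$\check\alpha_i(t)=\frac{c_i\gamma_i(\nu t)+\nu f_i(\gamma(\nu t))}{a_i},\qquad\check\beta_i(t)=\frac{d_i\gamma_i(\nu t)}{a_i}.$$
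It satisfies the first equation of (9) exactly and the second with residual $O(\nu^2)$. It starts within $O(\nu)$ of $y(0)$. By (5),
$$\omega_i(u_i(t)-u_i^0)=\gamma_i(\nu t)+O(\nu),\qquad0\le t\le T/\nu.$$
The variable $\zeta_i=-k_i^{\rm I}z_i$ obeys $\dot\zeta_i=c_i(u_i-\zeta_i)$ with $\zeta_i(0)=u_i(0)$, so it satisfies the same estimate. Both $u_i$ and $\zeta_i$ converge to $u_i^0$ by Theorem 1. By lower semicontinuity of total variation, each has total variation at least
$$\frac1{\omega_i}\Big(\int_0^T|\dot\gamma_i|\,dt+|\gamma_i(T)|\Big)-o(1)\qquad\text{as }\nu\to0.$$

In $L$, these two variations have weights $\eta_i/k_i^{\rm P}$ and $\eta_id_i/k_i^{\rm I}$, which sum to $\omega_i$. Since $x=\dot z$ here, we also have $E=\sum_i\omega_i\int_0^\infty|\dot\zeta_i|\,dt$. Both claims now follow from (13) for small $\nu$. ∎

When all $d_i=0$, system (9) is compartmental in $\mathbb R^n$. Theorem 3 therefore also proves the last sentence of Theorem 4.

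## 6 Conclusion

We studied the transients of decentralized anti-windup PI control in capacity-limited networks with constant disturbances. Under Assumptions 1 and 2, travel and integrated error are finite, with bounds that require no model of the interconnection. The worst-case ratio of travel to initial distance is $\Theta(2^n)$ when the spread $\kappa$ of the time scales is bounded.

Several questions remain. The best constant in Theorem 4 is only located between $2^m-1$ and $2^{m+1}-3$, and we do not know whether $\kappa$ can be removed from Theorem 2. The interconnections in Theorem 3 use widely separated gains, and we do not claim that they arise from pipe networks. Hydraulic models may admit much smaller bounds. Finally, our arguments do not cover the coordinating controller of [1], whose anti-windup term breaks the compartmental structure.

## Appendix: Remaining Proofs

**Proof of Lemma 1.** Let $U=\{i:y_i>y_i'\}$, and let $\overline y$ be the element-wise maximum of $y$ and $y'$. Then
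$$\sum_{i\in U}F_i(y)+\sum_{i\notin U}F_i(y')\le\mathbf 1^\top F(\overline y)\le\mathbf 1^\top F(y'),$$
which is the first inequality in (4). Almost everywhere, $\frac d{dt}\|[y-y']_+\|=\sum_{i\in U}(\dot y_i-\dot y_i')$, which gives the first inequality in (5). The second inequalities follow by exchanging $y$ and $y'$ and adding.

Local solutions exist by Peano's theorem, and comparison with a constant curve excludes finite escape time. Forward uniqueness, order preservation and nonexpansiveness follow from (5). Finally, $\|y(t+h)-y(t)\|/h$ is nonincreasing in $t$, and so is its limit $\sigma(t)$. ∎

**Proof of Lemma 2.** Shifting a window forward in time cannot increase $W$. To see this, start two solutions at the element-wise maximum and minimum of $y$ over the window. By Lemma 1, they enclose the shifted part of the trajectory, and their distance does not grow.

*Step 1: A random walk on windows.* Put $M=2m$. Then $W[s,t]=\sum_f\max_{[s,t]}f$, where $f$ runs over the $M$ functions $\pm y_i$. Take a window with length $h>0$ and midpoint $\mu\ge3h/2$, and let $\delta=h/(4M)$.

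Say that $f$ *dips* at $[s,t]$ if its maxima on $[s-\delta,s]$ and on $[t-\delta,t]$ both exceed its maximum on $[s,t-\delta]$. If no $f$ dips, then checking each $f$ separately gives
$$W[s-\delta,t]+W[s,t-\delta]=W[s,t]+W[s-\delta,t-\delta]\ge2W[s,t].$$
In that case, replace the window by $[s-2\delta,t-\delta]$ or $[s-\delta,t-2\delta]$, each with probability $1/2$. Otherwise, shift it backward by $3\delta/2$. In both cases the expected value of $W$ does not decrease, and the midpoint falls by $3\delta/2$. Perform $2M$ such steps.

Each $f$ dips at most once during the walk. Indeed, suppose that it dips at $[s,t]$ and at a later step at $[s',t']$. Each step lowers both end points by between $\delta$ and $2\delta$. Thus $s'\le s-\delta$, $t'\le t-\delta$ and $s\le t'-\delta$, which gives the contradiction
$$\max_{[s-\delta,s]}f>\max_{[s,t-\delta]}f\ge\max_{[t'-\delta,t']}f>\max_{[s',t'-\delta]}f\ge\max_{[s-\delta,s]}f.$$

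At least $M$ steps are therefore random. The window length is a martingale with increments $\pm\delta$ at these steps. Write $W(\mu,h)$ for the oscillation in terms of midpoint and length. The final length $H\in[h/2,3h/2]$ satisfies
$$\mathbb E H=h,\qquad\mathbb E H^2\ge h^2\Big(1+\frac1{16M}\Big),\qquad W(\mu,h)\le\mathbb E\,W\big(\mu-\tfrac34h,H\big). \tag{14}$$

*Step 2: A maximum principle.* By time invariance it suffices to treat $t=0$. Put $W_0=W[0,\tau]$, and consider the domain
$$0<\mu\le24M\tau,\qquad0\le h\le\frac{\mu}{24M}.$$
These windows have length at most $\tau$, so $W(\mu,h)\le W_0$. The function $\chi(r)=r-16Mr^2$ is nonnegative on $[0,1/(24M)]$, and at least $1/(72M)$ on $[1/(48M),1/(24M)]$. We claim that
$$D(\mu,h):=W(\mu,h)-72MW_0\,\chi(h/\mu)\le0.$$

Suppose not. Since $D\le W\to0$ as $\mu\to0$, the function $D$ attains a positive maximum. Then $W_0>0$, and the maximizer has $0<r:=h/\mu<1/(48M)$. Apply (14) there and set $r'=H/(\mu-3h/4)$. We have $r'\le2r$, so the new window lies in the domain. Moreover,
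$$\mathbb E\,r'=\frac r{1-3r/4}<r+r^2,\qquad16M\,\mathbb E\,r'^2\ge16Mr^2+r^2.$$
Thus $\mathbb E\,\chi(r')<\chi(r)$. Together with (14), this makes the expected new value of $D$ exceed its maximum, a contradiction.

Finally take $\mu=24M\tau=48m\tau$, divide $D\le0$ by $h$, and let $h\to0$. Since $y$ is continuously differentiable, we obtain $\sigma(48m\tau)\le3W_0/\tau$. ∎

**Proof of Lemma 3.** We double the time variable, following [15]. Put $\sigma_0=\sigma(t_0)$ and $\epsilon=\sigma_0/\underline c=\theta^2\tau\sigma_0$. After time $t_0$, (9) and Lemma 1 give $\|\psi(\alpha)-\beta\|\le\epsilon$ and $\|\dot q\|\le\|G(\alpha(t_0))\|\le\sigma_0$. The Lipschitz functions
$$P(t,t')=\|y(t)-\hat y(t')\|,\qquad Q(t,t')=\|S(\alpha(t))-q(t')\|$$
therefore satisfy $|P-Q|\le\epsilon$.

Let $s=\mathrm{sign}(\alpha(t)-\hat\alpha(t'))$ and $s'=\mathrm{sign}(\beta(t)-\psi(\hat\alpha(t')))$. For almost every $(t,t')$,
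$$\partial_tP+\partial_{t'}Q=-s^\top\big(G(\alpha)-G(\hat\alpha)\big)+\sum_ic_i(s_i'-s_i)\big(\psi_i(\alpha_i)-\beta_i\big).$$
The first term is nonpositive by (4). Each term of the sum is nonpositive as well, because
$$(s_i'-s_i)\big(\psi_i(\alpha_i)-\psi_i(\hat\alpha_i)\big)\le0\le(s_i'-s_i)\big(\beta_i-\psi_i(\hat\alpha_i)\big).$$

Let $\delta=\theta\tau$ and $\overline P(t)=\delta^{-1}\int_t^{t+\delta}P(t,t')\,dt'$. Then almost everywhere
$$\frac{d\overline P}{dt}\le\frac{(P-Q)(t,t+\delta)-(P-Q)(t,t)}{\delta}\le\frac{2\epsilon}\delta.$$
Also $|\overline P(t)-Q(t,t)|\le\epsilon+\delta\sigma_0/2$ and $Q(t_0,t_0)=0$. On $[t_0,t_0+\tau]$ we conclude that
$$Q(t,t)\le2\epsilon+\delta\sigma_0+\frac{2\epsilon\tau}\delta\le5\theta\tau\sigma_0,$$
and hence $P(t,t)\le Q(t,t)+\epsilon\le6\theta\tau\sigma_0$. ∎
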